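\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fn}{\mathfrak{n}}

\title{\bf Pareto Tails in Linear-Quadratic Stackelberg Mean Field Games with a Backward Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
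\maketitle

\noindent{\bf Abstract:}\quad We study the long-run law of the equilibrium in the scalar linear-quadratic Stackelberg mean field game of Cong and Shi, whose leader is governed by a backward stochastic differential equation. We assume positive running weights, a mean field coupling $\Gamma<1$, and explicit polynomial nondegeneracy conditions. For any number of followers, the equilibrium approaches a stationary process away from the ends of a long horizon. Even if the terminal value is deterministic, the leader's stationary state has an exact Pareto tail with an exponent $\alpha\in(2,\infty)$. So does every follower's state, unless two explicit scalar equations hold. We bound $\alpha$ from both sides by two norms of one impulse response. As the coefficient of the martingale integrand in the leader's drift tends to infinity, $\alpha$ tends to $3$, whatever the other coefficients. For a deterministic terminal value, confining the leader's state to $[-K,K]$ raises its long-run average cost by exactly the order $K^{2-\alpha}$ for large $K$.

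\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg mean field game, backward stochastic differential equation, stationary law, Pareto tail, moment Lyapunov exponent, state constraint

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N80, 91A65, 60G70

\section{Introduction}

{\it Mean field games} (MFGs) go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}. In a Stackelberg MFG, a leader commits to a strategy and a large population replies with a Nash equilibrium. Moon and Ba\c{s}ar \cite{MB} solved the {\it linear-quadratic} (LQ) case with a forward leader and additive noise. Cong et al.\ \cite{CSW} found exact decentralized equilibria for populations of any size. In models of this kind the equilibrium is affine in the noise, so Gaussian data give Gaussian states.

A leader who must meet a terminal liability is described by a {\it backward stochastic differential equation} (BSDE). Lim and Zhou \cite{LZ} solved the LQ control problem for BSDEs. Huang et al.\ \cite{HWW} coupled a backward major player to forward minor players, and Si and Wu \cite{SW} treated a Stackelberg version. Cong and Shi \cite{CS} let both the state and the control of a backward leader act on the followers, and constructed approximate equilibria on a fixed horizon. Their coefficients are constant, their followers have additive noise, and their example has a Gaussian terminal value.

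We ask whether the equilibrium of \cite{CS} has Gaussian tails in the long run, and if not, what its tails are. The question turns on the term $C_0z_0$ in the leader's drift, where $z_0$ is the martingale integrand. No cost functional contains $z_0$. The leader can therefore gain drift by taking risk, and the followers must react to that risk.

Two lines of earlier work are close to this question. The first is turnpike theory. Sun et al.\ \cite{SWY} and Sun and Yong \cite{SY} developed it for stochastic LQ control, Cohen and Jian \cite{CJ} for Gaussian $N$-player games, and Chen and Luo \cite{CL} for a single backward controller. These works give convergence estimates for long horizons. The second is the theory of power laws for affine recursions, due to Kesten \cite{Ke}, Goldie \cite{Go}, and Guivarc'h and Le Page \cite{GL}. Smith and Bamieh \cite{SB} and Chertkov \cite{Ch} studied heavy tails in feedback loops whose model contains multiplicative noise. In our game that noise is absent from the data and is chosen by the leader. To our knowledge, the tails of a backward-forward Stackelberg equilibrium have not been studied before.

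Our contributions, all under Assumptions (A1)--(A4) of Section 2, are the following.

$\bullet$ We construct the long-run regime from a standard algebraic Riccati equation and one scalar fixed point, and prove exponential convergence to it (Theorem \ref{thm:turnpike}). Solvability of a Riccati equation is not assumed.

$\bullet$ Every nonconstant linear function of the stationary state has an exact Pareto tail, with one exponent $\alpha\in(2,\infty)$. The leader's state is never constant. The mean field is constant only in an explicit degenerate case (Theorem \ref{thm:tail}).

$\bullet$ We prove computable two-sided bounds for $\alpha$. They show that $\alpha\to3$ as $|C_0|\to\infty$, and that the possible exponents are dense in $(2,\infty)$ (Theorem \ref{thm:exp}).

$\bullet$ For a deterministic terminal value, bounding any one of these heavy-tailed functions by a large $K$ costs the leader exactly the order $K^{2-\alpha}$ per unit time in the long run (Theorem \ref{thm:cost}).

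Section 2 states the model. Section 3 finds the equilibrium on a finite horizon. Section 4 treats the stationary regime and its tails, and Section 5 the exponent and the cost of confinement. Section 6 evaluates the bounds for the example of \cite{CS}, and Section 7 concludes.

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and $\|\cdot\|_\kappa$ for that of $L^\kappa(\Omega)$. The standard basis of $\RR^3$ is $e_1,e_2,e_3$. The letters $c,C,C_1$ denote positive constants that may change from line to line and never depend on the horizon $T$. The symbol $C_0$ always denotes the model coefficient.

\section{Problem formulation}

The states of the leader and of the followers $i=1,\dots,N$ satisfy, as in \cite{CS},
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0+f_0]dt+z_0dW_0,&& x_0(T)=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Fx_0+Gu_0+f]dt+DdW_i,&& x_i(0)=\xi_i.
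\end{aligned}\right.
\end{equation}
All coefficients are real constants. With $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$, the costs are
\begin{align*}
J_0^N&=\frac12\E\Big\{\int_0^T\big[Q_0(x_0-\Gamma_0x^{(N)}-\eta_0)^2+R_0u_0^2\big]dt+H_0x_0(0)^2\Big\},\\
J_i^N&=\frac12\E\Big\{\int_0^T\big[Q(x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta)^2+Ru_i^2+2Lu_iu_0\big]dt+Hx_i(T)^2\Big\}.
\end{align*}
Let $\mathcal F^0$ be the augmented filtration of $W_0$, and $\mathcal F^i$ that of $(\xi_i,W_0,W_i)$. Player $i\ge0$ chooses $u_i$ in the space $\mathscr U_i$ of square-integrable $\mathcal F^i$-adapted processes.

\begin{mydef}
A decentralized Stackelberg equilibrium consists of a Nash equilibrium of the followers in $\mathscr U_1\times\dots\times\mathscr U_N$ for each $u_0\in\mathscr U_0$, and a control $u_0$ that minimizes $J_0^N$ along this response.
\end{mydef}

This is Definition 2.1 of \cite{CS} with $\epsilon_1=\epsilon_2=0$. We fix $N$ and put
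\begin{gather*}
\gamma=1-\Gamma/N,\qquad b=B^2/R,\qquad g=G-BL/R,\\
q=\gamma Q(1-\Gamma),\qquad q_1=\gamma Q\Gamma_1,\qquad q_2=\gamma Q\eta,\qquad \rho=\sqrt{A^2+bq}.
\end{gather*}
Taking $\gamma=1$ gives the limit problem $N=\infty$, to which our analysis also applies. Define
\begin{align*}
\nu_1(s)&=s^2-\rho^2-\Gamma_0[F(s+A)-bq_1],\\
\nu(s)&=B_0\nu_1(s)-\Gamma_0g(s+A)(s-A_0),\\
\delta&=\nu_1(0)f_0+A_0[\Gamma_0(Af-bq_2)-\rho^2\eta_0].
\end{align*}
We use four assumptions.

\noindent{\bf (A1)} The $\xi_i$, $i\ge1$, are i.i.d.\ and square-integrable, with mean $\bar\xi$. They and the Brownian motions $W_0,\dots,W_N$ are mutually independent. The $\mathcal F_T^0$-measurable variable $\xi_0$ may depend on $T$, but $\sup_T\E\xi_0^2<\infty$.

\noindent{\bf (A2)} $Q_0,R_0,Q,R>0$, $H_0,H\ge0$, $B\ne0$ and $\Gamma<1$.

\noindent{\bf (A3)} $\nu(A_0)\nu(\rho)\nu(-\rho)\ne0$.

\noindent{\bf (A4)} $C_0\nu_1(0)\delta\ne0$.

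By (A2), $\gamma,b,q>0$. To interpret (A3), let
\[
\cA=\begin{bmatrix}A_0&0&0\\F&A&-b\\q_1&-q&-A\end{bmatrix},\quad
\cB=\begin{bmatrix}B_0\\g\\0\end{bmatrix},\quad
\fc=\begin{bmatrix}1\\-\Gamma_0\\0\end{bmatrix},\quad
\ff=\begin{bmatrix}f_0\\f\\q_2\end{bmatrix}.
\]
Then $a(s):=\det(sI-\cA)=(s-A_0)(s^2-\rho^2)$ and
\begin{equation}\label{transfer}
a(s)\,\fc^\top(sI-\cA)^{-1}=\big[\nu_1(s),\ -\Gamma_0(s+A)(s-A_0),\ \Gamma_0b(s-A_0)\big].
\end{equation}
Thus $\fc^\top(sI-\cA)^{-1}\cB=\nu(s)/a(s)$, and (A3) says that this fraction is irreducible. Equivalently, $(\cA,\cB)$ and $(\cA^\top,\fc)$ are both controllable. In particular $\Gamma_0\ne0$. We shall see that (A4) holds exactly when the long-run regime is random.

\noindent{\bf (P0)}: Find the limit law of the equilibrium at time $t$ as $\min(t,T-t)\to\infty$, and determine its tails.

\section{Decentralized strategies on a finite horizon}

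This section is preparatory. The reduction by conditional expectations is the de-aggregation method of \cite{CSW}.

\subsection{The Nash game of the followers}

\begin{mylem}\label{lem:fb}
Let $b,q>0$, $H\ge0$ and $t_1\le T$. For square-integrable adapted data $m(t_1),h_1,h_2,\vartheta$, the system
\[
dm=(Am-bp+h_1)dt,\qquad dp=-(Ap+qm+h_2)dt+VdW_0,\qquad p(T)=Hm(T)+\vartheta
\]
has a unique solution on $[t_1,T]$. With a constant that is uniform for bounded $T-t_1$,
\[
\sup_t\E(m^2+p^2)\le C\,\E\Big[m(t_1)^2+\vartheta^2+\int_{t_1}^T(h_1^2+h_2^2)dt\Big].
\]
\end{mylem}

\begin{proof}
The equation $\dot\Pi+2A\Pi-b\Pi^2+q=0$, $\Pi(T)=H$, has a bounded solution. In terms of $\phi=p-\Pi m$, the system is the linear BSDE
\[
d\phi=-[(A-b\Pi)\phi+\Pi h_1+h_2]dt+VdW_0,\qquad\phi(T)=\vartheta,
\]
followed by a linear forward equation for $m$.
\end{proof}

Hence each $u_0\in\mathscr U_0$ determines a unique $X=(x_0,m,p)^\top$, together with $(z_0,V)$, such that
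\begin{gather}
dX=(\cA X+\cB u_0+C_0z_0e_1+\ff)dt+(z_0e_1+Ve_3)dW_0,\label{X}\\
x_0(T)=\xi_0,\qquad m(0)=\bar\xi,\qquad p(T)=Hm(T).\label{Xbc}
\end{gather}
Let $P$ solve $\dot P+2AP-bP^2+\gamma^2Q=0$, $P(T)=H$, and let
\begin{equation}\label{fluct}
d\tilde x_i=(A-bP)\tilde x_idt+DdW_i,\qquad\tilde x_i(0)=\xi_i-\bar\xi.
\end{equation}

\begin{mypro}\label{pro:follow}
Under (A1) and (A2), the followers have a unique Nash response to $u_0$. It is $u_i=-R^{-1}[B(p+P\tilde x_i)+Lu_0]$, with states $x_i=m+\tilde x_i$.
\end{mypro}

\begin{proof}
For an arbitrary profile write $x_i=m_i+\tilde x_i$ and $u_i=\bar u_i+\tilde u_i$, where $m_i,\bar u_i$ are the conditional expectations given $\mathcal F^0_t$. The $\tilde x_i$ are conditionally independent and centered. Up to a term that does not depend on $u_i$, the cost $2J_i^N$ therefore equals
\begin{align*}
&\E\Big\{\int_0^T\big[Q(m_i-\Gamma m^{(N)}-\Gamma_1x_0-\eta)^2+R\bar u_i^2+2L\bar u_iu_0\big]dt+Hm_i(T)^2\Big\}\\
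&\quad+\E\Big\{\int_0^T\big[\gamma^2Q\tilde x_i^2+R\tilde u_i^2\big]dt+H\tilde x_i(T)^2\Big\}.
\end{align*}
The second line is a standard regulator. Its minimizer $\tilde u_i=-R^{-1}BP\tilde x_i$ is conditionally centered, as required. The first line is strictly convex in $\bar u_i$. It is minimal exactly when $R\bar u_i+Bp_i+Lu_0=0$, where
\[
dp_i=-[Ap_i+\gamma Q(m_i-\Gamma m^{(N)}-\Gamma_1x_0-\eta)]dt+V_idW_0,\qquad p_i(T)=Hm_i(T).
\]
Lemma \ref{lem:fb}, with $\gamma Q$ in place of $q$, shows that $(m_i-m_j,p_i-p_j)$ vanishes. These conditions are thus equivalent to \eqref{X}--\eqref{Xbc}.
\end{proof}

\subsection{The problem of the leader}

Put $w=\fc^\top X-\eta_0$. By Proposition \ref{pro:follow}, $J_0^N$ differs by a constant independent of $u_0$ from
\[
J_T(u_0)=\frac12\E\Big\{\int_0^T(Q_0w^2+R_0u_0^2)dt+H_0x_0(0)^2\Big\}.
\]

\begin{mypro}\label{pro:lead}
Under (A1) and (A2), there is a unique decentralized Stackelberg equilibrium. The leader's control is $u_0=-R_0^{-1}\cB^\top Y$, where $Y=(y_0,y,\psi)^\top$ and $\beta$ solve
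\begin{gather}
dY=-(\cA^\top Y+Q_0w\fc)dt+(-C_0y_0e_1+\beta e_2)dW_0,\label{Y}\\
y_0(0)=-H_0x_0(0),\qquad\psi(0)=0,\qquad y(T)=-H\psi(T).\label{Ybc}
\end{gather}
\end{mypro}

\begin{proof}
The functional $J_T$ is continuous and strongly convex, so it has a unique minimizer. Given $X$, Lemma \ref{lem:fb} determines $(-\psi,y)$, and $y_0$ then solves a forward equation. For a variation $(\Delta u,\Delta X)$, the terms containing $C_0$ cancel in It\^o's formula, and
\begin{equation}\label{duality}
\frac d{dt}\E[Y^\top\Delta X]=\E[Y^\top\cB\,\Delta u-Q_0w\,\fc^\top\Delta X].
\end{equation}
By \eqref{Xbc} and \eqref{Ybc}, the derivative of $J_T$ in the direction $\Delta u$ is $\E\int_0^T(R_0u_0+\cB^\top Y)\Delta u\,dt$.
\end{proof}

We denote the equilibrium processes by $(X^T,Y^T,u_0^T)$.

\begin{myrem}
The limit system in the first version of \cite{CS} uses $p-\Pi m$ in place of $p$. It also has the opposite sign in $y_0(0)$ and no martingale term in $y$. That term is needed when $w$ is random, so we have derived \eqref{Y}--\eqref{Ybc} directly.
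\end{myrem}

\section{The stationary regime and its Pareto tails}

Assumptions (A1)--(A3) are in force from now on.

\subsection{Construction of the stationary regime}

Following Kohlmann and Zhou \cite{KZ}, we view the martingale integrands as controls. We encode the effect of $C_0z_0$ in one number $\sigma\ge0$. Put $\cG=R_0^{-1}\cB\cB^\top+\sigma e_1e_1^\top$, and consider the deterministic problem
\begin{equation}\label{dual}
\text{minimize }\int_0^\infty(Y^\top\cG Y+Q_0w^2)dt\quad\text{subject to}\quad\dot Y=-\cA^\top Y-Q_0w\fc,
\end{equation}
with control $w$. Since $(\cA,\cB)$ is controllable, all its trajectories satisfy the observability inequality
\begin{equation}\label{obs}
|Y(t)|^2\le C\int_t^{t+1}\big[w^2+(\cB^\top Y)^2\big]ds,
\end{equation}
where $C$ does not depend on $\sigma$. By classical LQ theory \cite{KS}, the value of \eqref{dual} is $Y(0)^\top SY(0)$, where $S=S(\sigma)$ is the positive definite solution of
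\begin{equation}\label{ARE}
\cA S+S\cA^\top+Q_0S\fc\fc^\top S=\cG.
\end{equation}
The optimal feedback is $w=\fc^\top SY$, and $\cM=-\cA^\top-Q_0\fc\fc^\top S$ is Hurwitz. Equation \eqref{ARE} can be written as $S\cM=\cA S-\cG$. Define
\[
\fn=e_1-\frac{S_{12}}{S_{22}}e_2,\qquad
\varphi(\sigma)=\fn^\top S\fn=\min_{\lambda\in\RR}(e_1+\lambda e_2)^\top S(e_1+\lambda e_2),\qquad
k(t)=e_1^\top e^{t\cM}\fn.
\]
Note that $k(0)=1$, $e_2^\top S\fn=0$ and $e_1^\top S\fn=\fc^\top S\fn=\varphi$.

\begin{mypro}\label{pro:sigma}
As $\sigma\to\infty$,
\begin{equation}\label{phiup}
\varphi(\sigma)\le\sqrt{\sigma/Q_0}+O(1).
\end{equation}
The equation $\sigma=C_0^2\varphi(\sigma)$ has a unique solution $\sigma\ge0$. For this solution $\theta:=C_0^2\|k\|^2<1$, and there is a positive definite matrix $\Sigma$ with
\begin{equation}\label{Lyap}
\cM^\top\Sigma+\Sigma\cM+C_0^2(\fn^\top\Sigma\fn)e_1e_1^\top=-I.
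\end{equation}
\end{mypro}

\begin{proof}
By \eqref{ARE}, the eigenvalues of
\[
\mathcal H=\begin{bmatrix}\cA&-\cG\\-Q_0\fc\fc^\top&-\cA^\top\end{bmatrix}
\]
are those of $\cM$ and $-\cM$. The lower left block has rank one, so \eqref{transfer} gives
\[
-\det(sI-\mathcal H)=a(s)a(-s)+Q_0\big[R_0^{-1}\nu(s)\nu(-s)+\sigma\nu_1(s)\nu_1(-s)\big].
\]
This is a cubic in $s^2$. As $\sigma\to\infty$, two of its roots converge to those of $\nu_1(s)\nu_1(-s)$, and the sum of all three is $Q_0\sigma+O(1)$. Hence
\[
A_0+Q_0\fc^\top S\fc=-\operatorname{tr}\cM=\sqrt{Q_0\sigma}+O(1).
\]
Since $\varphi\le\fc^\top S\fc$, this proves \eqref{phiup}.

As an infimum of nondecreasing affine functions, $\varphi$ is nondecreasing and concave. Also $\varphi(0)>0$. So $\varphi(\sigma)/\sigma$ decreases continuously and strictly from $\infty$ to $0$, and the fixed point exists and is unique.

The optimal trajectory of \eqref{dual} from $\fn$ has first component $k$, and its control satisfies $w(0)=\varphi>0$. Therefore $\sigma\|k\|^2<\varphi$, which means $\theta<1$. Finally, \eqref{Lyap} holds for
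\[
\Sigma=\int_0^\infty e^{t\cM^\top}(I+\lambda e_1e_1^\top)e^{t\cM}dt,\qquad
\lambda=\frac{C_0^2}{1-\theta}\int_0^\infty|e^{t\cM}\fn|^2dt.\qedhere
\]
\end{proof}

We now fix $\sigma$ at this value. Since $\mathcal H$ is invertible, there is a unique pair $(\bar X,\bar Y)$ with
\[
\cA\bar X-\cG\bar Y+\ff=0,\qquad\cA^\top\bar Y+Q_0(\fc^\top\bar X-\eta_0)\fc=0.
\]
For $A_0\ne0$, elimination with \eqref{transfer} gives
\begin{equation}\label{mu}
\mu:=e_1^\top\bar Y=\frac{Q_0\nu_1(0)\delta}{A_0^2\rho^4+Q_0[R_0^{-1}\nu(0)^2+\sigma\nu_1(0)^2]}.
\end{equation}
The formula extends to $A_0=0$ by continuity at fixed $\sigma$. Thus (A4) says that $C_0\mu\ne0$.

Extend $W_0$ to negative times by an independent Brownian motion. The processes of Section 3 still solve their equations in the enlarged filtration, and Lemma \ref{lem:fb} still holds. Since $\theta<1$, the equation
\begin{equation}\label{Volterra}
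y_*(t)=\mu-C_0\int_{-\infty}^tk(t-s)y_*(s)dW_0(s)
\end{equation}
is a contraction for the norm $\sup_t\|\cdot\|_2$. Its solution is stationary, because the Picard iterates are. Set
\[
Z(t)=-C_0\int_{-\infty}^te^{(t-s)\cM}\fn\,y_*(s)dW_0(s),\qquad X_*=\bar X+SZ,\qquad Y_*=\bar Y+Z.
\]
Then $y_*=e_1^\top Y_*$ and
\begin{equation}\label{Z}
dZ=\cM Zdt-C_0(\mu+e_1^\top Z)\fn\,dW_0.
\end{equation}
The diffusion coefficient $-C_0y_*S\fn$ of $X_*$ has second component zero. Its first component is $z_0=-C_0\varphi y_*$, so that $C_0z_0=-\sigma y_*$. Using $S\cM=\cA S-\cG$, we see that $(X_*,Y_*)$ solves \eqref{X} and \eqref{Y} with $u_0=-R_0^{-1}\cB^\top Y_*$. The same computation applies to any solution of \eqref{Z}. If (A4) fails, then $Z=0$.

\subsection{Convergence of the equilibria}

We use duality and observability, in the spirit of Porretta and Zuazua \cite{PZ}. The next lemma deals with the integrands $z_0$ and $V$, which the cost does not penalize.

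\begin{mylem}\label{lem:coercive}
Let $T\ge1$, and let $(X,u_0,z_0,V)$ be a square-integrable solution of \eqref{X} with $\ff=0$. Put $\cD=\E[Q_0(\fc^\top X)^2+R_0u_0^2]$. Then
\begin{gather}
\frac d{dt}\E[X^\top\Sigma^{-1}X]\ge c\,\E|X|^2-C\cD,\label{storage}\\
\E|X(T)|^2\le C\Big(\E x_0(T)^2+\E|p(T)-Hm(T)|^2+\int_{T-1}^T\cD\,dt\Big).\label{terminal}
\end{gather}
\end{mylem}

\begin{proof}
Let $U=\Sigma^{-1}X$ and $v=z_0e_1+Ve_3$. Since $z_0=\fn^\top v$, we have $z_0^2\le(\fn^\top\Sigma\fn)\,v^\top\Sigma^{-1}v$. Hence
\[
2C_0z_0U_1+v^\top\Sigma^{-1}v\ge-C_0^2(\fn^\top\Sigma\fn)U_1^2.
\]
From $\cA=-\cM^\top-Q_0S\fc\fc^\top$ and \eqref{Lyap},
\[
2U^\top\cA X=|U|^2+C_0^2(\fn^\top\Sigma\fn)U_1^2-2Q_0(U^\top S\fc)(\fc^\top X).
\]
By It\^o's formula, the derivative in \eqref{storage} is the expectation of the sum of these two left sides and $2U^\top\cB u_0$. Young's inequality gives \eqref{storage}.

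On $[T-1,T]$, the usual BSDE estimate bounds $\sup_t\E x_0^2$ by the right side of \eqref{terminal}. As $\Gamma_0m=x_0-\fc^\top X$ and $\Gamma_0\ne0$, the same bound holds for $\E m(t_1)^2$ at some $t_1\in[T-1,T]$. Now apply Lemma \ref{lem:fb} on $[t_1,T]$.
\end{proof}

\begin{mythm}\label{thm:turnpike}
Under (A1)--(A3), for $T\ge1$ and $0\le t\le T$,
\[
\E|X^T(t)-X_*(t)|^2+\E|Y^T(t)-Y_*(t)|^2\le C\big(e^{-ct}+e^{-c(T-t)}\big).
\]
\end{mythm}

\begin{proof}
Let $\Delta$ denote the difference of the two solutions, and let $n(t)$ be the left side. Define $\cD$ from $(\Delta X,\Delta u_0)$ as in Lemma \ref{lem:coercive}. Put $\mathcal E=\E[\Delta Y^\top\Delta X]$ and $\mathcal I=\int_0^T\cD\,dt$. As in \eqref{duality}, $\dot{\mathcal E}=-\cD$.

{\it Step 1: a differential inequality.} Choose $l\in\RR^3$ such that $\cA_l=\cA^\top+l\cB^\top$ is Hurwitz, and let $\Sigma'>0$ solve $\cA_l^\top\Sigma'+\Sigma'\cA_l=-I$. The drift of $\Delta Y$ is $-\cA_l\Delta Y-R_0l\Delta u_0-Q_0\fc\fc^\top\Delta X$. The It\^o correction is nonnegative, so
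\[
\frac d{dt}\E[\Delta Y^\top\Sigma'\Delta Y]\ge\frac12\E|\Delta Y|^2-C\cD.
\]
The function $\mathcal K=\E[\Delta X^\top\Sigma^{-1}\Delta X+\Delta Y^\top\Sigma'\Delta Y]$ is comparable to $n$. By \eqref{storage},
\begin{equation}\label{K}
\dot{\mathcal K}\ge cn-C_1\cD.
\end{equation}

{\it Step 2: the endpoints.} By \eqref{Xbc}, \eqref{Ybc} and stationarity, the six quantities
\[
(\Delta y_0+H_0\Delta x_0)(0),\quad\Delta m(0),\quad\Delta\psi(0),\quad
\Delta x_0(T),\quad(\Delta p-H\Delta m)(T),\quad(\Delta y+H\Delta\psi)(T)
\]
are bounded in $L^2$ uniformly in $T$. Expanding $\Delta Y^\top\Delta X$ gives $\mathcal E(0)\le C\sqrt{n(0)}$ and $\mathcal E(T)\ge-C\sqrt{n(T)}$. Thus $\mathcal I\le C\sqrt{n(0)+n(T)}$.

Apply \eqref{obs} to the conditional expectation of $\Delta Y$ given the past at time $T-1$. This gives $\E|\Delta Y(T-1)|^2\le C\mathcal I$. Lemma \ref{lem:fb} for $(-\Delta\psi,\Delta y)$ and the forward equation for $\Delta y_0$ then bound $\E|\Delta Y(T)|^2$ by $C(1+\mathcal I)$. Together with \eqref{terminal}, we get $n(T)\le C(1+\mathcal I)$. By \eqref{K}, also $n(0)\le C(1+\mathcal I)$. Hence $\mathcal I$, $n(0)$ and $n(T)$ are bounded uniformly in $T$. By \eqref{K} again, so is $\sup_tn(t)$.

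{\it Step 3: decay.} For $\mathcal U=(C_1+1)\mathcal E-\mathcal K$ we have $\dot{\mathcal U}\le-\cD-cn\le-c'|\mathcal U|$ with $c'>0$. Gronwall's inequality, used from each endpoint, gives
\[
-Ce^{-c'(T-t)}\le\mathcal U(t)\le Ce^{-c't}.
\]
For $t\le T-1$ it follows that $\int_t^{t+1}(\cD+n)ds\le C(e^{-c't}+e^{-c'(T-t)})$. By \eqref{K}, $n(t)$ is at most a constant times this integral. For $t>T-1$, Step 2 suffices.
\end{proof}

\subsection{Pareto tails}

We use the following consequence of Theorem C of Guivarc'h and Le Page \cite{GL}. A matrix is {\it proximal} if it has exactly one eigenvalue of maximal modulus and that eigenvalue is simple. A semigroup is {\it strongly irreducible} if it preserves no finite union of nonzero proper subspaces.

\begin{mypro}[\cite{GL}]\label{pro:GL}
Let $z\mapsto\mathsf A_nz+\mathsf B_n$ be i.i.d.\ affine maps of $\RR^j$, where $|\mathsf A_1|$, $|\mathsf A_1^{-1}|$ and $|\mathsf B_1|$ have moments of all orders. Assume the following.
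\begin{itemize}
\item[(a)] No point is fixed almost surely.
\item[(b)] The top Lyapunov exponent is negative, and $\lim_n(\E|\mathsf A_n\cdots\mathsf A_1|^\alpha)^{1/n}=1$ for some $\alpha>0$.
\item[(c)] If $j\ge2$, the closed semigroup generated by the support of $\mathsf A_1$ in $GL(\RR^j)$ is strongly irreducible and contains a proximal matrix. If $j=1$, $\log|\mathsf A_1|$ is non-arithmetic.
\end{itemize}
Then the stationary law is unique. If $\mathsf Z$ has this law, then as $r\to\infty$, $r^\alpha\PP(|\mathsf Z|>r)$ has a finite positive limit, and $r^\alpha\PP(|v^\top\mathsf Z|>r)$ has a limit for every $v$.
\end{mypro}

The noise in \eqref{Z} has rank one, and (c) may fail in $\RR^3$. We therefore pass to a minimal realization of $k$. Let
\[
\mathcal R=\operatorname{span}\{\fn,\cM\fn,\cM^2\fn\},\qquad
\mathcal N=\{z\in\mathcal R:\ e_1^\top e^{t\cM}z=0\text{ for all }t\}.
\]
Let $\mathcal O$ be the orthogonal complement of $\mathcal N$ in $\mathcal R$, and $\pi$ the orthogonal projection onto $\mathcal O$. The process $Z$ lives in $\mathcal R$. Write the flow of \eqref{Z} as
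\[
Z(t)=\Phi(t)Z(0)+\zeta(t),\qquad d\Phi=\cM\Phi\,dt-C_0\fn e_1^\top\Phi\,dW_0,\qquad\Phi(0)=I.
\]
The pair $(\Phi,\zeta)$ is independent of $Z(0)$. The suprema of $|\Phi|$, $|\Phi^{-1}|$ and $|\zeta|$ over bounded intervals have all moments. On $\mathcal N$ we have $\Phi(t)=e^{t\cM}$.

Consequently $Z^\circ=\pi Z$ solves \eqref{Z} in $\mathcal O$, with coefficients $\cM_\circ=\pi\cM|_{\mathcal O}$ and $\fn_\circ=\pi\fn$. The triple $(\cM_\circ,\fn_\circ,e_1^\top)$ is controllable and observable, and its impulse response is $k$. With $\Phi_\circ=\pi\Phi|_{\mathcal O}$, define the moment Lyapunov exponent
\[
\Lambda(\kappa)=\lim_{t\to\infty}\frac1t\log\E|\Phi_\circ(t)|^\kappa,\qquad\kappa\ge0.
\]
We write $X_*=(x_{0*},m_*,p_*)^\top$ and omit the time when only the law matters.

\begin{mythm}\label{thm:tail}
Under (A1)--(A4), $\Lambda$ has a unique positive zero $\alpha$, and $2<\alpha<\infty$. Moreover:

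(i) Let $v\in\RR^3$. If $v^\top Se^{t\cM}\fn$ vanishes identically, then $v^\top X_*$ is constant. Otherwise,
\[
\lim_{r\to\infty}r^\alpha\,\PP(|v^\top X_*|>r)\quad\text{exists in }(0,\infty).
\]

(ii) The leader's state $x_{0*}$ is never constant. The mean field $m_*$ is constant if and only if
\begin{equation}\label{exception}
g\,\cB^\top S^{-1}e_1=R_0F\qquad\text{and}\qquad g\,\cB^\top S^{-1}e_3=-R_0b.
\end{equation}
In particular, it is not constant when $g=0$.

(iii) As $\min(t,T-t)\to\infty$, the equilibrium values $x_i(t)$ and $x^{(N)}(t)$ converge in law. Unless \eqref{exception} holds, both limits have the Pareto tail of $m_*$, with the same constant, and $\E|x_i(t)|^\kappa$ and $\E|x^{(N)}(t)|^\kappa$ tend to infinity for every $\kappa\ge\alpha$.
\end{mythm}

\begin{proof}
{\it Step 1: the exponent.} The function $\Lambda$ is finite and convex, $\Lambda(0)=0$, and \eqref{Lyap} gives $\Lambda(2)<0$. The map $\cP=\fn_\circ e_1^\top$ is a projection of rank one on $\mathcal O$. With $h(t)=-C_0W_0(t)-C_0^2t/2$, It\^o's formula gives
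\begin{equation}\label{Doss}
\Phi_\circ(t)=e^{h(t)\cP}U(t),\qquad\dot U=e^{-h\cP}\cM_\circ e^{h\cP}U,\qquad U(0)=I.
\end{equation}
Hence $\det\Phi_\circ(t)=\exp(h(t)+t\operatorname{tr}\cM_\circ)$. Since $|\Phi_\circ|^{\dim\mathcal O}\ge\det\Phi_\circ$ and $C_0\ne0$, $\Lambda$ grows at least quadratically. It therefore has a unique positive zero, and this zero exceeds $2$.

{\it Step 2: the minimal part.} Fix $\tau>0$ with $k(\tau)\ne0$. We apply Proposition \ref{pro:GL} to the time-$\tau$ flow of $Z^\circ$. Condition (b) follows from Step 1 and Jensen's inequality. If a point were fixed almost surely, $\Lambda(2)<0$ would force $Z^\circ$ to equal it. But \eqref{Volterra} gives $\operatorname{Var}y_*=\mu^2\theta/(1-\theta)>0$, so (a) holds. If $\dim\mathcal O=1$, then $\Phi_\circ(\tau)$ is lognormal and (c) holds.

Let $\dim\mathcal O\ge2$. By \eqref{Doss}, $\Phi_\circ(\tau)$ is a continuous function of the path $h$. This path has full support among continuous paths starting at $0$. Approximating a path with a single jump, we find that the support of $\Phi_\circ(\tau)$ contains
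\[
M(t,\lambda)=e^{(\tau-t)\cM_\circ}(I+\lambda\cP)e^{t\cM_\circ},\qquad0<t<\tau,\quad\lambda>-1.
\]
As $\lambda\to\infty$, $M(t,\lambda)/\lambda$ tends to a matrix of rank one with trace $k(\tau)\ne0$. So $M(t,\lambda)$ is proximal for large $\lambda$.

Suppose that a finite union of nonzero proper subspaces is invariant, and let $\mathcal L$ be a member of maximal dimension. Each $M(t,\lambda)\mathcal L$ is again a member. By continuity in $\lambda$, it equals $e^{\tau\cM_\circ}\mathcal L$. Thus
\[
(e_1^\top e^{t\cM_\circ}z)\,e^{-t\cM_\circ}\fn_\circ\in\mathcal L\qquad\text{for }z\in\mathcal L,\ 0<t<\tau.
\]
Take $z\ne0$. By observability and analyticity, the scalar factor has finitely many zeros in $(0,\tau)$. Controllability then gives $\mathcal L=\mathcal O$, a contradiction. So (c) holds, and Proposition \ref{pro:GL} applies to $Z^\circ$.

{\it Step 3: existence of the limit.} Let $[\xi]=\sup_{r>0}r\,\PP(|\xi|>r)^{1/\alpha}$. As $\alpha>1$, this quantity is equivalent to a norm. If $\Xi$ is independent of $\xi$, then $[\Xi\xi]\le\|\Xi\|_\alpha[\xi]$. Step 2 gives $[Z^\circ]<\infty$. With $Z'=Z-Z^\circ$,
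\begin{equation}\label{split}
Z(t)=\Phi(t)Z^\circ(0)+\zeta(t)+e^{t\cM}Z'(0).
\end{equation}
Applying $I-\pi$ shows that $[Z'(1)-e^{\cM}Z'(0)]<\infty$. Iterating into the past gives a geometrically convergent series, since $\cM$ is Hurwitz. Hence $[Z']<\infty$ and $[Z]<\infty$.

As $X_*=\bar X+SZ$, we may replace $Sv$ by $v$ and study $v^\top Z$. Put $\ell(t)=v^\top e^{t\cM}\fn$. If $\ell\equiv0$, then $v^\top Z=0$. In general, let $c_-$ and $c_+$ be the lower and upper limits of $r^\alpha\PP(|v^\top Z|>r)$. Both are finite.

Condition on $\Phi(t)$ and use dominated convergence, as in Breiman's lemma \cite{Br}. Then $r^\alpha\PP(|v^\top\Phi(t)Z^\circ(0)|>r)$ has a limit $c_t$. The term $\zeta(t)$ has all moments. So \eqref{split} gives, for $0<\varepsilon<1$,
\[
c_+\le(1-\varepsilon)^{-\alpha}c_t+C\varepsilon^{-\alpha}e^{-ct},\qquad
c_t\le(1-\varepsilon)^{-\alpha}c_-+C\varepsilon^{-\alpha}e^{-ct}.
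\]
Letting $t\to\infty$ and then $\varepsilon\to0$ yields $c_+=c_-$.

{\it Step 4: positivity.} Let $\ell\not\equiv0$. For $z\in\mathcal O$, variation of constants and Jensen's inequality give
\begin{align*}
\operatorname{Var}(v^\top\Phi(1)z)&=C_0^2\int_0^1\ell(1-s)^2\,\E(e_1^\top\Phi(s)z)^2ds\\
&\ge C_0^2\int_0^1\ell(1-s)^2(e_1^\top e^{s\cM}z)^2ds\ge c|z|^2.
\end{align*}
The last inequality holds because, for $z\ne0$, both factors are nonzero analytic functions.

Let $(\Phi',\zeta')$ be a copy of $(\Phi(1),\zeta(1))$, independent of everything else. The fourth moment of $v^\top(\Phi(1)-\Phi')z$ is at most $C|z|^4$. By the Paley--Zygmund inequality, its absolute value is at least $c|z|$ with probability at least $c$. Both $Z(1)$ and $\Phi'Z(0)+\zeta'$ have the stationary law, and their difference is $(\Phi(1)-\Phi')Z^\circ(0)+\zeta(1)-\zeta'$. Therefore
\[
2\PP(|v^\top Z|>r)\ge c\,\PP(c|Z^\circ|>3r)-\PP(|v^\top(\zeta(1)-\zeta')|>r).
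\]
Step 2 now gives $c_->0$. This proves (i).

{\it Step 5: proof of (ii).} The claim on $x_{0*}$ follows from $e_1^\top S\fn=\varphi>0$. For $m_*$, write $\fn=e_1+\lambda e_2$. The second and third components of $\cM\fn$ are $-A\lambda+Q_0\Gamma_0\varphi$ and $b\lambda$. If $\fn$ were an eigenvector, we would get $\lambda=0$ and then $\Gamma_0=0$, which is false. So $\dim\mathcal R\ge2$.

It follows that $m_*$ is constant exactly when $S\mathcal R=e_2^\perp$. Since $S\fn\in e_2^\perp$, this means that $e_2^\perp$ is invariant under $S\cM S^{-1}=\cA-\cG S^{-1}$. The second row of that matrix is $[F,A,-b]-gR_0^{-1}\cB^\top S^{-1}$. Its first and third entries vanish exactly when \eqref{exception} holds.

{\it Step 6: proof of (iii).} Let $\tilde\rho=\sqrt{A^2+b\gamma^2Q}$. As $T-t\to\infty$, the coefficient $A-bP$ in \eqref{fluct} tends to $-\tilde\rho$ uniformly on $[0,t]$. So $\tilde x_i(t)$ converges in law to a centered Gaussian variable of variance $D^2/(2\tilde\rho)$. The $\tilde x_i$ are independent of each other and of $W_0$.

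By Theorem \ref{thm:turnpike}, each of the two limits is $m_*$ plus an independent Gaussian variable. Such a term does not change a Pareto tail. The claim on moments follows from Fatou's lemma.
\end{proof}

\section{The tail exponent and the cost of confinement}

\subsection{Bounds and limits for the exponent}

The definition of $\alpha$ involves a product of noncommuting random matrices. The following bounds need only the deterministic function $k$.

\begin{mythm}\label{thm:exp}
Assume (A1)--(A4).

(i) The exponent satisfies
\begin{equation}\label{bounds}
1+\frac1{C_0^2\|k\|^2}\ \le\ \alpha\ \le\ 1+\frac{4\|\dot k\|^2}{C_0^2}.
\end{equation}

(ii) If $|C_0|\to\infty$ and all other coefficients are fixed, then $\alpha\to3$.

(iii) If $0<C_0^2<2A_0$, $Q_0\downarrow0$ and all other coefficients are fixed, then $\alpha\to1+2A_0/C_0^2$.
\end{mythm}

\begin{proof}
(i) We use Zakai's inequality \cite{Za}: for $\kappa\ge2$ and adapted $h$,
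\[
\Big\|\int h\,dW_0\Big\|_\kappa^2\le(\kappa-1)\int\|h(s)\|_\kappa^2\,ds.
\]
If $\kappa\ge2$ and $(\kappa-1)\theta<1$, then \eqref{Volterra} is a contraction for $\sup_t\|\cdot\|_\kappa$. So $y_*\in L^\kappa$. But $y_*$ is a nonconstant affine function of $X_*$, and Theorem \ref{thm:tail} forces $\kappa<\alpha$. This proves the lower bound.

Now let $2\le\kappa<\alpha$. By \eqref{Z},
\[
dy_*=\varrho\,dt-C_0y_*dW_0,\qquad\varrho(t)=-C_0\int_{-\infty}^t\dot k(t-s)y_*(s)dW_0(s).
\]
Apply It\^o's formula to $|y_*|^\kappa$. The local martingale is a martingale, because $Z(0)\in L^\kappa$ implies $\E\sup_{[0,1]}|Z|^\kappa<\infty$. Stationarity, H\"older's inequality and Zakai's inequality give
\[
\frac{\kappa-1}2C_0^2\|y_*\|_\kappa^\kappa=-\E\big[|y_*|^{\kappa-2}y_*\varrho\big]
\le\sqrt{\kappa-1}\,|C_0|\,\|\dot k\|\,\|y_*\|_\kappa^\kappa.
\]
So $(\kappa-1)C_0^2\le4\|\dot k\|^2$. Let $\kappa\uparrow\alpha$.

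For the other two parts, let $\hat Y(t)=e^{t\cM}\fn=(k,\hat y,\hat\psi)^\top$ and $\hat w=\fc^\top S\hat Y$. This is the optimal pair of \eqref{dual} from $\fn$. Thus
\begin{equation}\label{impulse}
\dot k=-Q_0\hat w-A_0k-F\hat y-q_1\hat\psi,\qquad\int_0^\infty\mathcal J\,dt=\varphi,
\end{equation}
where $\mathcal J=\sigma k^2+Q_0\hat w^2+R_0^{-1}(\cB^\top\hat Y)^2$.

(ii) In this part the constants do not depend on $C_0$. Since $\sigma\ge C_0^2\varphi(0)$, the number $\omega=\sqrt{\sigma/Q_0}$ tends to infinity. From \eqref{phiup}, \eqref{impulse} and \eqref{obs},
\[
\varphi\le\omega+C,\qquad\|k\|^2\le C/\omega,\qquad\sup_t|\hat Y|^2\le C\omega.
\]
Choose $\tau\le\omega^{-1/2}$ with $k(\tau)^2\le C\omega^{-1/2}$. Then $\int_0^\tau|\hat Y|^2dt\le C\omega^{1/2}$. Since $2Q_0|k\hat w|\le\mathcal J/\omega$,
\[
1-k(\tau)^2=-2\int_0^\tau k\dot k\,dt\le\frac1\omega\int_0^\tau\mathcal J\,dt+C\omega^{-1/4}.
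\]
Hence $\int_0^\tau\mathcal J\,dt\ge\omega-C\omega^{3/4}$. This gives $\varphi\sim\omega$ and $\int_\tau^\infty\mathcal J\,dt\le C\omega^{3/4}$. Integrating \eqref{obs} over $[\tau,\infty)$, we obtain $\|\hat Y\|^2\le C\omega^{3/4}$.

The identities $\int_0^\infty\mathcal J\,dt=\varphi$ and $-2\int_0^\infty k\dot k\,dt=1$ now become
\[
\sigma\|k\|^2+Q_0\|\hat w\|^2=\omega+o(\omega),\qquad2Q_0\int_0^\infty k\hat w\,dt=1+o(1).
\]
Together they give $\|\sqrt\sigma\,k-\sqrt{Q_0}\,\hat w\|^2=o(\omega)$. So $\sigma\|k\|^2\sim\omega/2$ and $Q_0\|\hat w\|^2\sim\omega/2$. By \eqref{impulse}, $\|\dot k\|^2\sim Q_0\omega/2$. Finally, $C_0^2=\sigma/\varphi\sim Q_0\omega$. Both sides of \eqref{bounds} therefore tend to $3$.

(iii) The $(1,1)$ entry of \eqref{ARE} gives $2A_0\varphi\le2A_0S_{11}\le B_0^2/R_0+C_0^2\varphi$. So $\varphi$ stays bounded, and $\|Q_0\hat w\|^2\le Q_0\varphi\to0$. Next,
\[
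\frac d{dt}(\hat y\hat\psi)=b\hat y^2+q\hat\psi^2+\Gamma_0Q_0\hat w\hat\psi,\qquad\hat\psi(0)=0.
\]
Integrating over $(0,\infty)$ shows that $\|\hat y\|+\|\hat\psi\|\to0$. By \eqref{impulse}, $\|\dot k+A_0k\|\to0$. Since $k(0)=1$ and $A_0>0$, $k$ tends to $e^{-A_0t}$ in $H^1(0,\infty)$. Both sides of \eqref{bounds} tend to $1+2A_0/C_0^2$.
\end{proof}

\begin{myrem}
Assumptions (A3) and (A4) are unaffected by changes of $Q_0>0$ and $C_0\ne0$. They hold in the example of Section 6, where $A_0=1$. By (iii), the exponents that occur are dense in $(2,\infty)$. Thus the bound $\alpha>2$ cannot be improved.
\end{myrem}

\begin{myrem}\label{rem:alone}
The gap in \eqref{bounds} is the gap in the Cauchy--Schwarz inequality $1\le2\|k\|\,\|\dot k\|$. It closes exactly when $k$ is an exponential. This happens in the scalar analogue of our construction, which describes a leader without followers. There the stationary law is an affine image of an inverse gamma law \cite{Du}, with exponent
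\[
2+C_0^{-2}\sqrt{(2A_0-C_0^2)^2+4Q_0B_0^2/R_0}.
\]
\end{myrem}

\subsection{The cost of confinement}

We now ask what the leader loses by ruling out large excursions. Fix $v\in\RR^3$ such that $v^\top X_*$ is not constant. One may always take the leader's state, and one may take the mean field unless \eqref{exception} holds. Let $\mathcal V_T=J_T(u_0^T)$ and
\[
\mathcal V_T(K)=\inf\big\{J_T(u_0):\ u_0\in\mathscr U_0,\ |v^\top X(t)|\le K\text{ for all }t\in[0,T],\text{ a.s.}\big\}.
\]
Here $X$ is the response \eqref{X}--\eqref{Xbc}. The followers remain unconstrained.

\begin{mythm}\label{thm:cost}
Assume (A1)--(A4), and let $\xi_0$ be deterministic. There are $c,C,K_0>0$ such that, for all $K\ge K_0$,
\[
cK^{2-\alpha}\le\liminf_{T\to\infty}\frac{\mathcal V_T(K)-\mathcal V_T}T
\le\limsup_{T\to\infty}\frac{\mathcal V_T(K)-\mathcal V_T}T\le CK^{2-\alpha}.
\]
\end{mythm}

\begin{proof}
{\it The lower bound.} Let $u_0$ satisfy the constraint, and apply Lemma \ref{lem:coercive} to $X-X^T$. The first two terms on the right of \eqref{terminal} vanish. Integrating \eqref{storage} and using the optimality of $u_0^T$, we get
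\[
J_T(u_0)-\mathcal V_T\ge\frac12\int_0^T\cD\,dt\ge c\int_0^T\E|X-X^T|^2dt\ge c\int_0^T\E(|v^\top X^T|-K)_+^2dt.
\]
By Theorem \ref{thm:turnpike}, the last integral divided by $T$ tends to $\E(|v^\top X_*|-K)_+^2$. By Theorem \ref{thm:tail}, this is at least $cK^{2-\alpha}$ for large $K$.

{\it An exit time.} Recall that $\zeta$ solves \eqref{Z} with $\zeta(0)=0$. Let $\tau_r$ be the first time at which $|\zeta|=r$. Since $\E Z(0)=0$, $\zeta(t)$ is the conditional expectation of $Z(t)$ given $W_0|_{[0,t]}$. Conditional expectations are uniformly bounded for $[\,\cdot\,]$, because $\alpha>1$. Hence $\sup_t[\zeta(t)]<\infty$.

For each integer $j\ge0$, the flow property gives $\sup_{[j,j+1]}|\zeta|\le\Xi_j(1+|\zeta(j)|)$. Here $\Xi_j$ is independent of $\zeta(j)$, and has a fixed law with all moments. A union bound yields $\PP(\tau_r\le j)\le Cjr^{-\alpha}$. Therefore
\begin{equation}\label{exit}
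\E\tau_r\ge cr^\alpha\qquad\text{for large }r.
\end{equation}

{\it A cost identity.} Consider the Hamiltonian $Y^\top(\cA X+\ff)-\frac12Y^\top\cG Y+\frac12Q_0w^2$. Its deterministic flow preserves the affine space $X-\bar X=S(Y-\bar Y)$, and converges there to $(\bar X,\bar Y)$. The Hamiltonian thus has a constant value $\bar J$ on that space.

Along any solution of \eqref{Z}, the It\^o correction of $\frac12Y^\top SY$ is $\frac12\sigma y_0^2$. With $u_0=-R_0^{-1}\cB^\top Y$, it follows that
\begin{equation}\label{HJB}
d\big(\tfrac12Y^\top SY\big)+\tfrac12(Q_0w^2+R_0u_0^2)dt=\bar J\,dt+d(\text{martingale}).
\end{equation}
So the stationary running cost has mean $\bar J$. Theorem \ref{thm:turnpike} gives $\mathcal V_T/T\to\bar J$.

{\it The upper bound.} We build a solution of \eqref{X}--\eqref{Xbc} forward in time. By uniqueness, it is the response to its own control $u_0$. Since $(\cA,\cB)$ is controllable, any $X'$ can be steered to any $X''$ in unit time with $z_0=V=0$ and
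\[
|X|+|u_0|\le C(1+|X'|+|X''|).
\]
Let $T>2$. First steer $(0,\bar\xi,0)^\top$ to $\bar X$. Then repeat the following two phases.
\begin{itemize}
\item[1.] Start a new solution $\zeta$ of \eqref{Z} from $0$. Use $X=\bar X+S\zeta$ and $u_0=-R_0^{-1}\cB^\top(\bar Y+\zeta)$ until $|\zeta|=\varepsilon K$.
\item[2.] Steer back to $\bar X$ in unit time.
\end{itemize}
At time $T-1$, interrupt the current phase and steer to $(\xi_0,0,0)^\top$. Then \eqref{Xbc} holds, and $|X|\le C(1+\varepsilon K)$ throughout. For a small fixed $\varepsilon$ and all large $K$, the constraint is met.

Let $n_T$ be the number of cycles begun. By \eqref{HJB}, the first phases have total expected cost at most $\bar JT+\frac12\bar Y^\top S\bar Y\,\E n_T$. Each steering interval costs at most $CK^2$. Thus
\[
\mathcal V_T(K)\le\bar JT+CK^2(\E n_T+2).
\]
The cycle lengths are i.i.d., so $\E n_T/T\to1/(1+\E\tau_{\varepsilon K})$ by the elementary renewal theorem. Now \eqref{exit} gives the upper bound.
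\end{proof}

\section{A numerical example}

We take the coefficients of \cite[Section 5]{CS}: $D=0.05$, $H_0=0$, $\Gamma=\Gamma_0=\Gamma_1=1/2$, and all others equal to $1$. For $N=\infty$,
\[
g=0,\qquad\rho^2=\frac32,\qquad\nu(s)=\nu_1(s)=s^2-\frac s2-\frac74,\qquad\delta=-\frac{13}4.
\]
Assumptions (A2)--(A4) hold and \eqref{exception} fails. So the leader and the followers in that example have Pareto tails in the long run.

The following values are rounded numerical evaluations and are not used in any proof. The fixed point is $\sigma\approx0.641$, with $\fn\approx(1,-0.105,0)^\top$. The Laplace transform of $k$ is approximately
\[
\frac{s^2+2.62s+1.72}{s^3+4.16s^2+5.82s+2.70}.
\]
We find $\|k\|^2\approx0.3213$ and $\|\dot k\|^2\approx0.778$. Both sides of \eqref{bounds} round to $4.11$. On these values, the stationary mean field has a finite fourth moment and an infinite fifth moment. Without followers, Remark \ref{rem:alone} gives the exponent $2+\sqrt5\approx4.24$.

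\section{Conclusions}

Under (A1)--(A4), the backward leader of \cite{CS} chooses to create multiplicative noise, even when its terminal value is deterministic. Its long-run state has a Pareto tail. Outside the case \eqref{exception}, the followers inherit that tail, and averaging over them does not reduce it. The exponent lies between two computable bounds and tends to $3$ as $|C_0|\to\infty$. For a deterministic terminal value, it also fixes the order of the cost of a state bound.

We have not treated $\Gamma\ge1$, the cancellations excluded by (A3), or vector-valued states. In the last case the noise need not have rank one, and we do not know whether the limit $3$ persists. It also remains open whether the cost in Theorem \ref{thm:cost}, multiplied by $K^{\alpha-2}$, converges.

\end{document}
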